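# Computing the Nucleolus Via Pure Dynamic Programming in Strongly Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Könemann and Toth showed that the nucleolus of a cooperative game is efficiently computable if its minimum excess coalition problem has a small integral hypergraph dynamic program whose solutions map onto the coalitions. We remove these structural requirements. Any $(\min,+)$ recursion suffices if it returns the minimum excess value on a given box containing the players' marginal contributions. For monotone games, correctness on nonnegative payoffs is enough. The recursion may count a player many times and may omit coalitions. We obtain a strongly polynomial algorithm and, for integer-valued games, an algorithm whose number of arithmetic operations is linear in the size of the recursion.

Polynomial solvability extends to 0/1 branched polyhedral systems whose local problems can be solved under one non-zero constraint. Compact extended formulations of the local polytopes do not suffice unless P = NP. Finally, allowing any continuous rational piecewise affine operation that is not expressible by minima, sums and constants makes the problem NP-hard.

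**Keywords:** Nucleolus · Dynamic Programming · Strongly Polynomial Algorithms

## 1 Introduction and Related Work

A *cooperative game* $([n],\nu)$ on $n\ge2$ players assigns to each coalition $S\subseteq[n]$ the value $\nu(S)$ that it can earn alone, with $\nu(\emptyset)=0$. For a payoff vector $x\in\mathbb R^n$, the *excess* of $S$ and the *minimum excess* are
$$e(S,x)=x(S)-\nu(S),\qquad \mu(x)=\min_{S\subseteq[n]}e(S,x).$$
The nucleolus divides $\nu([n])$ so that the small excesses are as large as possible. We ask which algorithms for $\mu$ can be turned into algorithms for the nucleolus.

Könemann and Toth [16] proved that this is possible for *integral dynamic programming formulations*. The solutions of such a formulation must map onto the incidence vectors of all coalitions, and subproblems that are combined must have no common subproblem. Many standard recursions are not of this kind. The Bellman–Ford recursion, for instance, ranges over walks, so it charges some edges repeatedly and never generates most edge sets. Our first result shows that only the value returned by the recursion matters.

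A *pure program* of size $T$ is a sequence of $T$ gates. Each gate is a rational constant, an input $x_i$ or $-x_i$, or the minimum or sum of two earlier gates. The last gate is the output. Apart from the negated inputs, this is the usual tropical circuit model of pure dynamic programming [12]. A *marginal box* of a game is a set $B=\prod_i[l_i,u_i]$, with rational $l_i<u_i$, such that
$$l_i\le \nu(S\cup\{i\})-\nu(S)\le u_i\qquad\text{whenever } i\notin S.$$

**Theorem 1.** *Given a marginal box $B$ of a game and a pure program of size $T$ whose output equals $\mu$ on $B$, the prenucleolus and, if an imputation exists, the nucleolus can be computed in strongly polynomial time. If $\nu,l,u$ are integral and $B\subseteq[-U,U]^n$, they can also be computed with $T\cdot\mathrm{poly}(n,\log U)$ arithmetic operations on numbers of polynomial length.*

For a monotone game, $[0,\nu([n])+1]^n$ is a marginal box, so the program only has to be correct for $x\ge0$. Every integral formulation gives a pure program that is correct everywhere (Lemma 3). Theorem 1 therefore has a weaker hypothesis and a stronger conclusion than the main theorem of [16].

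The main technical step is Theorem 4. It finds a minimum excess coalition outside a given hyperplane with $O(n)$ passes over the program, although the program's own solutions need not be coalitions. For comparison, a separation step in [16] solves $O(n^6)$ congruency-constrained problems, each on an enlarged hypergraph.

Könemann and Toth asked how their framework extends to the branched polyhedral systems of Kaibel and Loos [14]. In the 0/1 case these correspond to *branching gates*, which compute $\min_{z\in Z}\sum_j z_jg_j$ from earlier gates $g_1,\dots,g_r$ for a nonempty family $Z\subseteq\{0,1\}^r$. The *local non-zero problem* of such a gate is to solve
$$\min\{w\cdot z: z\in Z,\ \alpha\cdot z\ne t\},$$
or report infeasibility, for given $w\in\mathbb Q^r$, $\alpha\in\mathbb Z^r$ and $t\in\mathbb Z$.

**Theorem 2.** *Suppose the program in Theorem 1 may also contain branching gates.*

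1. *If their local non-zero problems are solvable in polynomial time, then the prenucleolus and, if an imputation exists, the nucleolus are computable in polynomial time.*
2. *Without this assumption, computing the nucleolus is NP-hard, even with a single branching gate for which $\mathrm{conv}(Z)$ is given by an extended formulation of polynomial size.*

Our last result determines which fixed piecewise affine operations can be added to the model.

**Theorem 3.** *Fix a continuous function $h:\mathbb R^r\to\mathbb R$ that is affine, with rational coefficients, on each cell of a finite arrangement of rational hyperplanes. Allow gates computing $h$ in Theorem 1. If $h$ is a minimum of finitely many affine functions with nonnegative integer gradients, then Theorem 1 remains true. Otherwise computing the nucleolus is NP-hard, even for monotone games with nonempty core.*

Thus each of maximum, subtraction and halving makes the problem NP-hard. We also show that the box cannot be replaced by the set of imputations (Section 5).

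### 1.1 The Nucleolus

A vector $x$ is *efficient* if $x([n])=\nu([n])$. It is an *imputation* if also $x_i\ge\nu(\{i\})$ for all $i$. The *core* consists of the efficient vectors with no negative excess.

Let $\theta(x)$ list the excesses of the nonempty proper coalitions in nondecreasing order. The *nucleolus* is the unique imputation that maximizes $\theta$ lexicographically [23]. The *prenucleolus* is the unique maximizer among all efficient vectors. Both lie in the core when it is nonempty [22]. We write $\chi_S$ for the incidence vector of $S$.

### 1.2 Computing the Nucleolus

Faigle, Kern and Kuipers [7] showed that an algorithm for the minimum excess yields a point in the intersection of the prekernel and the least core. Elkind and Pasechnik [5] and Pashkovich [21] used dynamic programming for the nucleolus of weighted voting games. Pashkovich's reduction to congruency constraints was generalized in [16] to the hypergraph model of Martin, Rardin and Campbell [19]. That framework has since been applied to production games [1].

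The closest recent work is that of Ebert and Ellerbrock [4] and of Lu, Xiao and Fang [18]. Ebert and Ellerbrock replace the avoidance of a linear subspace by a single non-zero constraint and solve the resulting problem for several classes of games. They also show that the constraint can make the minimum excess problem harder, even for monotone games. Our hardness results exhibit this effect for the nucleolus itself and for very restricted programs. Lu, Xiao and Fang solve subspace avoidance for flow games with public arcs, where they observe that it suffices to add at most one player to the support of a flow. Theorem 4 uses single-player changes too, and must also handle solutions that use a player repeatedly.

We borrow several other tools. Keeping two solutions with different labels is a familiar device for paths in group-labelled graphs; see [11] for that literature. Our partition of the coalitions into faces is Lawler's [17], and the point is the order in which the players are fixed. Strong polynomiality rests on the method of Frank and Tardos [8].

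## 2 The Maschler Peleg Shapley Scheme on a Box

Fix a game with marginal box $B$. For every $x$ and every $i\notin S$,
$$x_i-u_i\ \le\ e(S\cup\{i\},x)-e(S,x)\ \le\ x_i-l_i.\tag{1}$$
The following fact is classical [22]. It lets us run the whole computation inside $B$.

**Lemma 1.** *The nucleolus and the prenucleolus lie in $B$.*

*Proof.* Let $\eta$ be either point, and suppose $\eta_i>u_i$. By (1), deleting $i$ strictly lowers the excess of any coalition containing it. Hence $\mu(\eta)<0$, and every minimum excess coalition is nonempty and avoids $i$. Move a small amount from $i$ in equal parts to the other players. This raises the smallest excess. It preserves individual rationality because $\eta_i>u_i\ge\nu(\{i\})$. This is a contradiction.

If $\eta_i<l_i$, then $\eta_i<\nu(\{i\})$, so $\eta$ is the prenucleolus and $\mu(\eta)<0$. Every minimum excess coalition is now proper and contains $i$. The opposite transfer gives a contradiction. ∎

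Let $X_0$ be the set of imputations in $B$, or of efficient vectors in $B$ for the prenucleolus. Given $X_{j-1}$, let $L_{j-1}$ be the space of vectors $v$ for which $v\cdot x$ is constant on $X_{j-1}$. The scheme of Maschler, Peleg and Shapley [20] solves
$$\epsilon_j=\max\{\epsilon:\ x\in X_{j-1},\ e(S,x)\ge\epsilon\text{ whenever }\chi_S\notin L_{j-1}\}$$
and lets $X_j$ be the set of optimal $x$. The dimension drops in every round, and the last set consists of the desired point.

### 2.1 Reducing Linear Subspace Avoidance to a Non-Zero Constraint

Given a rational $x\in B$ and a nonzero $a\in\mathbb Z^n$, consider the problem of finding an optimal coalition, and its excess, for
$$\min\{e(S,x): a(S)\neq0\}.\tag{NZ}$$
The next lemma is known; see [4] and [18, Theorem 1]. We include the argument because we need to count the calls.

**Lemma 2.** *Let $\nu,l,u$ be integral and $B\subseteq[-U,U]^n$. Given $B$, $\nu([n])$ and the singleton values, the scheme can be carried out in $\mathrm{poly}(n,\log U)$ time with an oracle for* (NZ).

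*Proof.* The set $X_j\times\{(\epsilon_1,\dots,\epsilon_j)\}$ is the face on which $\xi$ is lexicographically maximal in
$$\{(x,\xi):x\in X_0,\ e(S,x)\ge\xi_k\text{ for all }k\le j\text{ and }\chi_S\notin L_{k-1}\}.$$
This system has coefficients $0,\pm1$ and integer right-hand sides of absolute value at most $nU$. By Cramer's rule, all $\epsilon_j$, and hence all inequalities defining the $X_j$, have length $\mathrm{poly}(n,\log U)$. The ellipsoid method therefore computes $\epsilon_j$ and the affine hull of $X_j$ with $\mathrm{poly}(n,\log U)$ separation calls [9, Chapter 6].

Take an integer basis $a^1,\dots,a^d$ of $L_j^\perp$ and an integer $Q>\max_k\|a^k\|_1$. Put $a=\sum_kQ^{k-1}a^k$. If $a(S)=0$, the first nonzero number $a^k(S)$ would be divisible by $Q$, which is impossible. Thus $a(S)\ne0$ exactly when $\chi_S\notin L_j$. To separate, first test the explicit constraints of $X_0\subseteq B$, and then solve (NZ) once for each round so far. ∎

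## 3 Dynamic Programming

Each gate of a pure program has a finite set of *terms*. An input or a constant is its own only term. The terms of $\min\{g,g'\}$ are those of $g$ and those of $g'$. The terms of $g+g'$ are the sums of a term of $g$ and a term of $g'$. By induction, every gate computes the minimum of its terms.

A term is a sum of at most $2^T$ inputs and constants. In particular, it is an affine function $m\cdot x+c$ with integer *gradient* $m$. Unless a gate is named, "term" means a term of the output.

Suppose a program equals $\mu$ on all of $\mathbb R^n$. Each function $e(S,\cdot)$ equals $\mu$ on some open set, and so it is a term. If $C$ bounds the absolute values of the constants, then $|\nu(S)|\le2^TC$. Hence $[-U,U]^n$ is a marginal box for $U=2^{T+1}C+1$, and no box needs to be supplied. The formulations of [16] fall under this case.

We recall their model. An integral formulation is an acyclic directed hypergraph $(V,E)$ with arcs $f=(v,J)$, where no two heads in $J$ have a common descendant. A *solution at $v$* is empty if $v$ is a sink. Otherwise it consists of an arc $(v,J)$ and a solution at each head. An affine map $A(P)=A_0+\sum_{f\in P}A_f$ sends the solutions at the sources onto the incidence vectors of all coalitions. For the payoff vector $x^0$ under consideration, $-e(S,x^0)$ is the maximum of an affine objective $c(P)$ over the solutions mapped to $\chi_S$.

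**Lemma 3.** *An integral formulation yields a pure program of size $O\big(n(|V|+|E|)+\sum_{(v,J)\in E}|J|\big)$ that equals $\mu$ on $\mathbb R^n$.*

*Proof.* For every $x$ we have $\mu(x)=\min_P\big((x-x^0)\cdot A(P)-c(P)\big)$. The usual recursion computes this: at each node, minimize over the outgoing arcs the arc cost plus the values at the heads. It remains to make the vectors $A_f$ small and integral.

Fix a solution $P_v$ at each node and put $\pi_v=\sum_{f\in P_v}A_f$. For $f=(v,J)$, replace $A_f$ by $A_f+\sum_{w\in J}\pi_w-\pi_v$. At a source $s$, replace $A_0$ by the incidence vector $A_0+\pi_s$. The changes telescope, so $A(P)$ is unchanged.

The new $A_f$ is the difference between the sums over two solutions at $v$. These extend by the same arcs to solutions at a source. So the new $A_f$ is a difference of two incidence vectors, and each arc cost needs only $O(n)$ gates. ∎

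### 3.1 Non-Zero Constrained Dynamic Programming

A non-zero constraint on the terms costs only a constant factor.

**Lemma 4.** *Given $y\in\mathbb Q^n$, $a\in\mathbb Z^n$ and $t\in\mathbb Z$, we can minimize $\varphi(y)$ over the terms $\varphi$ whose gradient satisfies $a\cdot m\ne t$ with $O(T+n)$ operations. We obtain the value and gradient of an optimal term, or learn that there is none.*

*Proof.* Call $a\cdot m$ the *label* of a term. At each gate we record the value and label of two terms. The *first* term has minimum value at $y$. The *second*, if it exists, has minimum value among the terms whose label differs from that of the first. For any $t$, one of the two is optimal among the terms with label different from $t$, if there are such terms.

Consequently, the records of a minimum gate can be chosen among the records of its two inputs. Consider a sum gate whose inputs have records $\varphi_1,\varphi_2$ and $\psi_1,\psi_2$. Its first term is $\varphi_1+\psi_1$. A sum with another label has another label in at least one summand. So the second term is the better of $\varphi_2+\psi_1$ and $\varphi_1+\psi_2$.

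Each record is an input, a constant, a copy of an earlier record, or a sum of earlier records. One backward pass counts how often the chosen record uses each input, which gives its gradient. ∎

Taking $a=0$ and $t=1$ gives an unconstrained optimal term.

### 3.2 From Terms to Coalitions

From now on the program equals $\mu$ on $B$. Lemma 4 does not yet solve (NZ), for two reasons. The best feasible coalition need not be a term, and a term may owe its non-zero label to counting a player twice.

We first compare terms and coalitions at the corners of $B$. Let $z^S$ be the corner with $z^S_i=l_i$ for $i\in S$ and $z^S_i=u_i$ for $i\notin S$.

**Lemma 5.** *For every coalition $S$:*

1. *every term $\varphi$ satisfies $\varphi(z^S)\ge e(S,z^S)$;*
2. *equality holds for some term with gradient in $\{0,1\}^n$.*

*In particular, one evaluation of the program gives $\nu(S)$.*

*Proof.* By (1), adding a member of $S$ or deleting a nonmember never raises an excess at $z^S$. So $\mu(z^S)=e(S,z^S)$, which gives the first claim.

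The terms and the functions $e(R,\cdot)$ form a finite set of affine functions. Since $B$ is full-dimensional, the points where no two distinct ones agree are dense in $B$. At such a point, a minimizing term and a minimizing function $e(R,\cdot)$ have the same value, so they are identical. Take a sequence of such points converging to $z^S$, and pass to a subsequence with constant $R$. Then $e(R,\cdot)$ is a term, and $e(R,z^S)=\mu(z^S)$ by continuity. ∎

For disjoint $I,F\subseteq[n]$, the *face* $(I,F)$ is the family of coalitions $S$ with $I\subseteq S\subseteq I\cup F$. Fix $x\in B$ and put
$$\delta_i=\min\{x_i-l_i,\ u_i-x_i\}\ge0.$$
With the face we associate three objects:

- the point $y\in B$ that equals $x$ on $F$, $l$ on $I$, and $u$ elsewhere;
- the number $\kappa=x(I)-l(I)$;
- for each $m\in\mathbb Z^n$, the *rounding* $S_m=I\cup\{i\in F:m_i\ge1\}$.

**Lemma 6.** *For every face $(I,F)$ the following hold.*

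1. *Every term $\varphi$, with gradient $m$, satisfies*
$$\varphi(y)+\kappa\ \ge\ e(S_m,x)+\sum_{i\in F:\ m_i\notin\{0,1\}}\delta_i.$$
2. *For every $S$ in the face there is a term $\psi$, with gradient $\chi_R$ for some $R$, such that*
$$e(S,x)\ \ge\ \psi(y)+\kappa+\sum_{i\in F\cap(R\triangle S)}\delta_i.$$

*Proof.* Let $S$ be in the face and $z=z^S$. Then $z$ agrees with $y$ outside $F$, and $e(S,x)=e(S,y)+\kappa$. So every affine function $\varphi$ with gradient $m$ satisfies
$$\varphi(y)+\kappa-e(S,x)=\big[\varphi(z)-e(S,z)\big]+\sum_{i\in F}\big(m_i-\chi_S(i)\big)(x_i-z_i).\tag{2}$$

For the first claim take $S=S_m$. The bracket is nonnegative by Lemma 5. The $i$th summand is $(m_i-1)(x_i-l_i)$ if $m_i\ge1$, and $|m_i|(u_i-x_i)$ otherwise. It is nonnegative, and because $m_i$ is an integer it is at least $\delta_i$ when $m_i\notin\{0,1\}$.

For the second claim take the term given by Lemma 5(2). The bracket vanishes. The $i$th summand is $-(x_i-l_i)$ for $i\in S\setminus R$, is $-(u_i-x_i)$ for $i\in R\setminus S$, and is zero otherwise. ∎

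The two claims show that rounding a term of minimum value at $y$ gives a minimum excess coalition of the face. They also show that a discrepancy between a term and a coalition at player $i$ costs at least $\delta_i$. We will choose the faces so that this amount pays for adding or deleting $i$ in a coalition that is already known.

**Theorem 4.** *Given a marginal box $B$ and a pure program of size $T$ that equals $\mu$ on $B$, problem* (NZ) *can be solved with $O(n)$ applications of Lemma 4 and $O(n(T+n))$ operations in total.*

*Proof.* All excesses are taken at $x$. We build a list of coalitions.

1. Find and list a coalition $S_0$ of minimum excess.
2. For each $i$, find a minimum excess coalition $C_i^-$ among those avoiding $i$, and $C_i^+$ among those containing $i$. List $C_i^-$, $C_i^-\cup\{i\}$, $C_i^+$ and $C_i^+\setminus\{i\}$.
3. Put $\tau_i=\max\{e(C_i^-,x),e(C_i^+,x)\}$, and renumber the players so that $\tau_1\le\dots\le\tau_n$.
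4. For each $k$, let $\mathcal F_k=(I,F)$ be the face of coalitions that differ from $S_0$ at $k$ and agree with it at $k+1,\dots,n$. Thus $F=[k-1]$. Find a term $\varphi_k$ minimizing $\varphi(y)$ subject to
$$a(I)+\sum_{i\in F}a_im_i\ne0.\tag{3}$$
If there is one, list the rounding of its gradient.

Return a listed coalition of least excess among those feasible for (NZ), and call its excess $\beta$. The running time is as claimed.

Suppose $a_i\ne0$. Then one of $C_i^-$ and $C_i^-\cup\{i\}$ is feasible, and so is one of $C_i^+$ and $C_i^+\setminus\{i\}$. Hence $\beta$ is defined, and (1) gives $\beta\le\tau_i+\delta_i$.

Among the coalitions that agree with $S_0$ at $k$, the minimum excess is $\mu(x)$. Among the others it is therefore $\tau_k$. By the order chosen in Step 3,
$$\beta\le e(S',x)+\delta_i\qquad\text{for all }S'\in\mathcal F_k\text{ and all }i<k\text{ with }a_i\ne0.\tag{4}$$

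Let $S$ be any feasible coalition. We show that $e(S,x)\ge\beta$. This is clear if $S=S_0$. Otherwise $S\in\mathcal F_k$ for $k=\max(S\triangle S_0)$. Take $\psi$ and $R$ from Lemma 6(2) for this face.

Suppose some $i\in F\cap(R\triangle S)$ has $a_i\ne0$. Both parts of Lemma 6, followed by (4), give
$$e(S,x)\ge\psi(y)+\kappa+\delta_i\ge e(S_{\chi_R},x)+\delta_i\ge\beta.$$

Otherwise $\psi$ satisfies (3). Then $\varphi_k$ exists and $e(S,x)\ge\varphi_k(y)+\kappa$. Let $m$ be the gradient of $\varphi_k$. If $a(S_m)\ne0$, then $S_m$ is a feasible listed coalition, and
$$\varphi_k(y)+\kappa\ge e(S_m,x)\ge\beta.$$
If $a(S_m)=0$, then (3) shows that some $i\in F$ has $a_i\ne0$ and $m_i\notin\{0,1\}$. Lemma 6(1) and (4) now give
$$\varphi_k(y)+\kappa\ge e(S_m,x)+\delta_i\ge\beta.\qquad∎$$

Theorem 4 and Lemma 2 prove the bound $T\cdot\mathrm{poly}(n,\log U)$ of Theorem 1. All numbers have polynomial length, since a term has at most $2^T$ summands.

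### 3.3 A Strongly Polynomial Algorithm

Let the vector $\gamma$ list the constants of the program and the endpoints of $B$. Put $K_0=2^T+n$ and $K=2(n+1)!\,K_0$. Call $\gamma'$ *equivalent* to $\gamma$ if $\xi\cdot\gamma'$ and $\xi\cdot\gamma$ have the same sign for every integer vector $\xi$ with $\|\xi\|_1\le K$. We treat the nucleolus. For the prenucleolus, omit the individual rationality constraints throughout.

**Lemma 7.** *There is a matrix $M$ with the following property. For every $\gamma'$ equivalent to $\gamma$, the program and box with data $\gamma'$ satisfy the hypothesis of Theorem 1 for a game $\nu'$ whose nucleolus is $M\gamma'$. If $\gamma'$ is integral, so is $\nu'$.*

*Proof.* Regard terms as formal sums of inputs and constants. For each $S$, fix a term $\psi_S$ as in Lemma 5(2). Then $\nu(S)=z^S(S)-\psi_S(z^S)$ is an integer linear form in $\gamma$ of $\ell_1$-norm at most $K_0$. Define $\nu'(S)$ by evaluating the same form at $\gamma'$.

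The conditions $\nu(\emptyset)=0$ and $l_i<u_i$, the marginal bounds, and both claims of Lemma 5 are sign conditions on integer forms of norm at most $2K_0+1$. So they hold for $\gamma'$. The proof of Lemma 6 used nothing else. Applied to the face $(\emptyset,[n])$, that lemma shows that the new program equals the minimum excess of $\nu'$ on the new box.

The *pattern* of an imputation $x$ consists of the weak order of the excesses of the nonempty proper coalitions, together with the set of players with $x_i=\nu(\{i\})$. By Kohlberg's criterion [15], the pattern alone, independently of the game, determines whether $x$ is the nucleolus. The corresponding criterion for the prenucleolus is in [22].

Let $\eta$ be the nucleolus of $\nu$. Consider the efficiency equation together with all equations $e(S,x)=e(S',x)$ and $x_i=\nu(\{i\})$ in the pattern of $\eta$. Their only solution is $\eta$, since nearby solutions would have the same pattern. Choose $n$ independent equations. Their matrix $D$ has entries $0,\pm1$, and their right-hand sides are forms of norm at most $2K_0$. Cramer's rule gives $\eta=M\gamma$, where $\det(D)M$ is integral and its rows have norm at most $2\,n!\,K_0$.

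Substitute $x=M\gamma$ into any comparison that defines efficiency, individual rationality or the pattern, and multiply by $|\det D|\le n!$. The result is a sign condition on an integer form of norm at most $K$. Hence $M\gamma'$ is an imputation of $\nu'$ with the same pattern as $\eta$, and so it is the nucleolus of $\nu'$. ∎

*Proof of Theorem 1.* Only strong polynomiality remains. We use the decomposition of Frank and Tardos [8, Section 3]. With a number of arithmetic operations polynomial in $\dim\gamma$ and $\log K$, on numbers of polynomial length, it writes
$$\gamma=\sum_{j=1}^k\lambda_jv_j,\qquad k\le\dim\gamma,\quad\lambda_j>0.$$
The $v_j$ are integer vectors of length polynomial in $\dim\gamma$ and $\log K$. For every integer $\xi$ with $\|\xi\|_1\le K$, the sign of $\xi\cdot\gamma$ is that of the first nonzero number among $\xi\cdot v_1,\dots,\xi\cdot v_k$, and is zero if there is none.

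Put $Q=2K\max_j\|v_j\|_\infty+2$ and
$$\gamma^0=\sum_{j=1}^kQ^{k-j}v_j,\qquad\gamma^j=\gamma^0+v_j\quad(1\le j\le k).$$
In each of these vectors the coefficient of $v_i$ lies between $Q^{k-i}$ and $2Q^{k-i}$. In a product with $\xi$, the first nonzero summand therefore outweighs all later ones. So $\gamma^0,\dots,\gamma^k$ are equivalent to $\gamma$.

These vectors are integral and have length $\mathrm{poly}(n,T)$. By Lemma 7, Lemma 2 and Theorem 4, the corresponding nucleoli $\eta^j=M\gamma^j$ can be computed in time $\mathrm{poly}(n,T)$. Without knowing $M$, we then obtain
$$\eta=M\gamma=\sum_{j=1}^k\lambda_j(\eta^j-\eta^0).\qquad∎$$

## 4 Branched Polyhedral Systems

A 0/1 branched system [14] is an acyclic digraph in which each non-sink $v$ has a family $Z_v$ of admissible sets of out-neighbours. Members of an admissible set have no common descendant. A solution at $v$ consists of $v$, an admissible set, and a solution at each member of that set. For node weights $c_v$, the optimum satisfies
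$$D(v)=c_v+\min_{z\in Z_v}\sum_wz_wD(w).$$
If the weights are affine in $x$ with integer gradients, this is a program with branching gates.

A branching gate with $r$ inputs adds $r$ to the size of a program. Its terms are the sums $\sum_{j:z_j=1}\varphi_j$, where $z\in Z$ and $\varphi_j$ is a term of $g_j$.

**Lemma 8.** *The two records of Lemma 4 can be computed at a branching gate by solving $r+2$ local non-zero problems.*

*Proof.* Let $w_j$ and $\alpha_j$ be the value and label of the first term of $g_j$. Let $w_j+\Delta_j$ be the value of its second term, if there is one. For $z\in Z$, let $\varphi_z$ be the corresponding sum of first terms. A minimizer $z^0$ of $w\cdot z$ gives the first term of the gate. Its label is $t=\alpha\cdot z^0$.

We form the following candidates for the second term, whenever they exist. One is $\varphi_{z'}$, where $z'$ minimizes $w\cdot z$ subject to $\alpha\cdot z\ne t$. Next, for each $j$ having a second term, let $z^j$ minimize $w\cdot z$ subject to $z_j\ne0$. Take both $\varphi_{z^j}$ and the term obtained from it by using the second term of $g_j$.

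Consider any term with label different from $t$, built on $z\in Z$. If $\alpha\cdot z\ne t$, its value is at least $w\cdot z'$. Otherwise some summand $j$ has a label different from $\alpha_j$, and the value is at least $w\cdot z^j+\Delta_j$. The two candidates for $j$ have at most this value. Their labels are distinct, so one of them differs from $t$. Thus the best candidate with label different from $t$ is a valid second term. ∎

*Proof of Theorem 2(1).* The output is still a minimum of finitely many affine functions with integer gradients, and each term has at most $2^T$ summands. So Section 3.2 applies, with Lemma 8 supplementing Lemma 4. Scale the constants and the box to be integral and apply Lemma 2. ∎

The next lemma supplies two kinds of gates. Both cases are essentially known, from [10, 4] and [18] respectively.

**Lemma 9.** *The local non-zero problem is solvable in polynomial time for the bases of a matroid with an independence oracle, and for the 0/1 flows with prescribed supplies in a digraph.*

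*Proof.* Find an unconstrained optimum $z^*$. We may assume $\alpha\cdot z^*=t$. For any $z\in Z$, the difference $z-z^*$ is a sum of moves, each of which is feasible from $z^*$. For matroids these are single exchanges, by Brualdi's bijective exchange theorem [3]. For flows they are directed cycles of the residual digraph. Every move has nonnegative weight, and if $\alpha\cdot z\ne t$ then some move has nonzero label. So it suffices to find a cheapest move with nonzero label.

Single exchanges can be enumerated. For cycles, apply Lemma 4 to the Bellman–Ford recursion for closed walks with at most as many arcs as there are nodes. The resulting walk decomposes into cycles of nonnegative weight, one of which has nonzero label. ∎

## 5 Limits of the Framework

All our negative results use one family of games. Split the players into sets $N^+$ and $N^-$, each of size $p\ge3$, and let $a=\chi_{N^+}-\chi_{N^-}$. A *bonus* is a function $b:2^{[n]}\to[0,2]$ that vanishes unless $a(S)>0$. Define
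$$\nu_b(S)=\begin{cases}10|S|&\text{if }a(S)=0,\\ 10|S|-10+b(S)&\text{otherwise.}\end{cases}$$
This game is monotone, has marginal box $[0,20]^n$, and has $10\cdot\mathbf 1$ in its core. We write $e_b$ and $\mu_b$ for its excess and minimum excess. The subscript $0$ refers to the zero bonus.

**Lemma 10.** *The nucleolus of $\nu_b$ is $10\cdot\mathbf 1+t^*a$, where*
$$t^*=\max_{S:\,a(S)>0}\frac{b(S)}{p+a(S)}.$$

*Proof.* Every pair with one player on each side has value 20 and belongs to a partition of $[n]$ into such pairs. So every core point pays exactly 20 to every such pair, and has the form $10\cdot\mathbf 1+ta$.

On this line, coalitions with $a(S)=0$ have constant excess, and the others have excess $10+ta(S)-b(S)$. The minimum over $a(S)>0$ is strictly increasing in $t$. The minimum over $a(S)<0$ is strictly decreasing, and equals $10-pt$ for $t\ge0$. The two meet at $t^*$, where their value is positive. Hence $t^*$ gives a core point, and it uniquely maximizes the least nonconstant excess. ∎

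This already shows that the values of $\mu$ on the imputations do not determine the nucleolus. Take $p=5$. Let $b$ be 1 on a single coalition $S$, with two players in $N^+$ and one in $N^-$, and 0 elsewhere. If $\mu_b(x)<\mu_0(x)$, then $e_b(S,x)<e_0(S\cup\{j\},x)$ for all $j\notin S$. This forces $x_j>19$ for four players and $x_j>9$ for three more. An imputation is nonnegative and sums to 100, so $\mu_b=\mu_0$ on all imputations. Yet the two games have $t^*=1/6$ and $t^*=0$.

For the hardness proofs, take a 3-CNF formula and let $N^+$ be its set of literal occurrences. Put $\mathcal H=\{S:a(S)=1\}$. For $S\in\mathcal H$, let $c_1(S)\in\{0,1\}$ indicate that $S$ contains no two complementary literals. Let $c_2(S)\in\{0,1\}$ indicate that $S$ meets every clause, and put $c_0(S)=0$. Call $S\in\mathcal H$ *good* if $c_1(S)=c_2(S)=1$. A good coalition exists exactly when the formula is satisfiable. Define
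$$f_j(x)=\min_{S\in\mathcal H}\big(e_0(S,x)-c_j(S)\big),\qquad j=0,1,2.$$

Each $f_j$, and also $\mu_0$, is a shortest path value in an acyclic digraph of polynomial size. A path decides on the players one at a time, storing the running value of $a$ and a constant number of flags. The occurrences are grouped by variable for $f_1$ and by clause for $f_2$. So these four functions have pure programs of polynomial size without negated inputs.

We will use the following *exchange* twice. Given distinct $S,S'\in\mathcal H$, move a player of $S\triangle S'$ from the coalition containing it to the other one. The new coalitions have $a$-values 0 and 2, and their incidence vectors still sum to $\chi_S+\chi_{S'}$.

### 5.1 Additional Operations

**Lemma 11.** *Let $q\ge1$ be an integer. Let $b=(c_1+c_2)/q$ on $\mathcal H$ and $b=0$ elsewhere. Then on all of $\mathbb R^n$,*
$$\mu_b=\min\{\mu_0,G_q\},\qquad\text{where } G_q=\frac{f_1+f_2+(q-2)f_0}{q}.$$

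*Proof.* Fix $x$ and put $G=\min_{S\in\mathcal H}e_b(S,x)$, so that $\mu_b=\min\{\mu_0,G\}$. Both $G$ and $G_q$ are at least $f_0-2$. Let $S$ attain $f_0$.

Suppose every other $S'\in\mathcal H$ has $e_0(S',x)\ge f_0+2$. Then $S$ also attains $f_1$, $f_2$ and $G$, and so $G_q=f_0-b(S)=G$.

Otherwise apply the exchange to $S$ and some $S'\ne S$ with $e_0(S',x)<f_0+2$. The total payoff is unchanged, and the total value under $\nu_0$ rises by 10. Hence $\mu_0\le f_0-4$, and both minima equal $\mu_0$. ∎

*Proof of Theorem 3.* If $h$ has the stated form, replace each $h$-gate by a pure program of constant size.

Otherwise, either some piece of $h$ has a partial derivative that is not a nonnegative integer, or all gradients are nonnegative and integral and $h$ is not concave. In the second case concavity fails along some segment. After a perturbation, the segment crosses cell boundaries only in relative interiors of facets, and the slope increases at one crossing. Near the relative interior of that facet, $h$ is the maximum of two distinct pieces.

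So there are a rational point $w$, a unit coordinate vector $d$ and a number $\rho>0$ such that, for $|y|\le\rho$, the function $k(y)=h(w+yd)-h(w)$ has one of the three forms below. It is computed by one $h$-gate, constants and sums. Assume for now that the formula for $k$ holds for all real $y$. In each case we compute some $G_q$.

*Case 1: $k(y)=(s/q)y$ with $s,q$ coprime and $q\ge2$.* Choose integers $\alpha\ge1$ and $\beta$ with $\alpha s+\beta q=1$. Then $x_i/q=\alpha k(x_i)+\beta x_i$. Running the program for $f_j$ on these inputs, with its constants divided by $q$, gives $f_j/q$. Summing gives $G_q$.

*Case 2: $k(y)=-sy$ with an integer $s\ge1$.* Then $-f_0=k(f_0)+(s-1)f_0$, which gives $G_1$.

*Case 3: $k(y)=\max\{sy,s'y\}$ with integers $0\le s<s'$.* From $y$ and $-y$ we can compute
$$\max\{0,y\}=k(y)+s(-y)+(s'-s-1)\min\{0,-y\}.$$
We now compute the negative of every gate in the program for $f_0$, in order. Inputs, constants and sums are immediate. For minima use $-\min\{g,g'\}=-g+\max\{0,g-g'\}$. This yields $-f_0$ and hence $G_1$.

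By Lemma 11 we have a program of polynomial size for $\mu_b$. To remove the assumption on $k$, note that all the operations just used are positively homogeneous, and that on $[0,20]^n$ all gate values have absolute value at most $2^{\mathrm{poly}(n)}$. Multiply the constants and the box by a sufficiently small $\varepsilon=2^{-\mathrm{poly}(n)}$. Every argument of $k$ then lies in $[-\rho,\rho]$, so $k$ can be implemented by $h$. The game and its nucleolus are multiplied by $\varepsilon$.

By Lemma 10, the formula is satisfiable exactly when $t^*=2/(q(p+1))$. ∎

### 5.2 Compact Extended Formulations

*Proof of Theorem 2(2).* Let $Z$ consist of the incidence vectors of the good coalitions and of all coalitions with $a(S)\in\{0,2\}$. Let $b(S)=1$ if $\chi_S\in Z$ and $a(S)>0$, and let $b(S)=0$ otherwise. Then
$$\mu_b(x)=\min\Big\{\mu_0(x),\ 9+\min_{z\in Z}\sum_iz_i(x_i-10)\Big\},$$
which uses one branching gate. By Lemma 10, $t^*$ is $1/(p+1)$ if the formula is satisfiable and $1/(p+2)$ otherwise.

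It remains to describe $\mathrm{conv}(Z)$. The polytopes $D_i=\{y\in[0,1]^n:a\cdot y=i\}$ for $i=0,2$ are integral. For $j=1,2$, the polytope $P_j=\mathrm{conv}\{\chi_S:S\in\mathcal H,\ c_j(S)=1\}$ is a projection of the path polytope of an acyclic digraph of polynomial size. We claim that
$$\mathrm{conv}(Z)=\mathrm{conv}\big(D_0\cup D_2\cup(P_1\cap P_2)\big).$$
Balas's construction for the convex hull of a union of polytopes [2] then gives the extended formulation in polynomial time.

Only the inclusion $P_1\cap P_2\subseteq\mathrm{conv}(Z)$ needs proof. By the exchange, the midpoint of the incidence vectors of two distinct members of $\mathcal H$ lies in $\mathrm{conv}(Z)$. Write $y\in P_1\cap P_2$ as a convex combination of vertices of $P_1$, and also of $P_2$.

A probability vector with no entry above $1/2$ is a convex combination of vectors with two entries equal to $1/2$. So if either combination has no weight above $1/2$, then $y$ is a convex combination of such midpoints, and we are done.

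Otherwise each combination has a vertex of weight above $1/2$. Both vertices equal the nearest 0/1 vector to $y$, so they coincide and represent a good coalition $S$. In the first combination, pair every other vertex with an equal weight of $\chi_S$. This writes $y$ as a convex combination of midpoints and $\chi_S$. ∎

## 6 Applications

### 6.1 Recursions for Nonnegative Weights

Let $\mathcal A$ be a nonempty family of nonempty sets of players, each able to complete a project with reward $\rho$. Using player $i$ costs $w_i\ge0$. The associated game is
$$\nu(S)=\max\big(\{0\}\cup\{\rho-w(A):A\in\mathcal A,\ A\subseteq S\}\big).$$

**Corollary 1.** *Given a pure program that computes the minimum weight of a member of $\mathcal A$ for all nonnegative weights, the prenucleolus of this game, and its nucleolus if an imputation exists, can be computed in strongly polynomial time.*

*Proof.* The game is monotone, and $\mu(x)=\min\{0,\ \min_{A\in\mathcal A}(w+x)(A)-\rho\}$ for $x\ge0$. Apply Theorem 1. ∎

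With the edges of a graph as players, the following families have such programs of polynomial size.

- *Odd cycles.* Use the Bellman–Ford recursion for closed walks of odd length. Each such walk contains an odd cycle.
- *Time-respecting $s$–$t$ paths,* where each edge is available at a listed set of times. Use the recursion over time steps. A walk can be shortened to a path by waiting.
- *Steiner trees in a planar graph with all terminals on one face.* Use the recursion of Erickson, Monma and Veinott [6] over intervals of terminals.

Each of these recursions can charge an edge several times, so none is a formulation in the sense of [16].

### 6.2 $b$-Matching Games

In a $b$-matching game the players are the vertices of a graph, and $\nu(S)$ is the maximum weight of a $b$-matching in the subgraph induced by $S$. The game is monotone. For $x\ge0$, the value $\mu(x)$ is the minimum of $x(V(M))-w(M)$ over all $b$-matchings $M$.

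The usual recursion on a tree decomposition stores the degrees of the bag vertices and charges $x_v$ when $v$ is forgotten with positive degree. For bounded treewidth this is a pure program whose size is polynomial and independent of the weights. Theorem 1 thus improves the polynomial bound of [16] for these games to a strongly polynomial one.

### 6.3 Nested Assignment Games

Let the players be the nodes of a rooted tree, such as a hierarchy, and let a project be a rooted tree of at least two tasks. A *staffing* maps the tasks injectively to players, sending the children of each task to children of its player. Assigning task $t$ to player $v$ earns $w(t,v)$. The value of a coalition is the largest profit of a staffing within it, or zero if no staffing is profitable.

For each pair $(t,v)$ such that the subtree of $t$ can be staffed with $t$ at $v$, put
$$D(t,v)=x_v-w(t,v)+\min_\pi\sum_{t'\text{ child of }t}D(t',\pi(t')).$$
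Here $\pi$ ranges over the injections from the children of $t$ to the children of $v$ that use only such pairs. The game is monotone, and $\mu(x)=\min\{0,\min_vD(\mathrm{root},v)\}$ for $x\ge0$. Each minimum over $\pi$ is a branching gate over 0/1 flows. By Lemma 9 and Theorem 2, the nucleolus is computable in polynomial time, with no bound on the degrees of either tree.

## 7 Conclusion and Future Work

A pure program that computes the minimum excess on a marginal box yields the nucleolus in strongly polynomial time. The property of the program that makes this work is that its terms have integer gradients, over which we can optimize under a non-zero constraint. Theorems 2 and 3 show that branching gates with tractable local non-zero problems preserve polynomial solvability, while any new fixed piecewise affine operation makes the problem NP-hard.

Our algorithms use the ellipsoid method, and the two bounds of Theorem 1 come from different algorithms. We do not know whether one algorithm can be both strongly polynomial and linear in $T$. We also do not know whether Theorem 2(2) holds when the local polytopes are given by explicit inequalities without additional variables.
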